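# Worst-Case Optimal Number of Mode Searches for the Multimodal Information Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multimodal estimators of the expected information gain locate the posterior modes by optimization runs from random starting points. The existing bound on the number of runs is inversely proportional to the probability of the smallest basin of attraction. We show that the governing quantity is instead $q$, the combined probability of the two smallest basins. Assume that the mass of a located mode can be computed accurately and that the information density has bounded variance, apart from a negligible set of data. Then $O(q^{-1}\varepsilon^{-2}\log(1/\beta))$ runs give error at most $\varepsilon$ with probability $1-\beta$. This holds for any dimension and any finite number of modes, even if one mode is never reached from a random start. With two modes, one random start per data set suffices. We prove a matching lower bound for adaptive algorithms that evaluate the model anywhere and run descent searches from prior draws on simulated data. It holds for smooth models with three uniformly distributed parameters and at most three modes for typical data, when the data dimension and the number of observations are sufficiently large.

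## 1 Introduction

Bayesian experimental design ranks experiments by their expected information gain. This quantity is a nested integral, and direct sampling of it is expensive [2]. Its cost has been reduced by the Laplace approximation [3], by Laplace-based importance sampling [4], and by multilevel and debiasing schemes [5, 6].

Long [1] extended the Laplace-based methods to multimodal posteriors. For each simulated data set, a local optimizer is run from $n$ random points, and a Gaussian mixture is built on the modes that are found. Suppose that there are $K$ modes and that the smallest basin has probability $p_{\min}$. By the bound in [1], all modes are found with probability at least $1-\beta$ when

$$n\ge \frac{\log\beta-\log K}{\log(1-p_{\min})}. \tag{1}$$

This factor multiplies the number of optimization runs in both methods of [1]. A recent analysis of the multimodal Laplace approximation takes the modes as given [7], and a recent analysis of mode coverage again uses the smallest basin [8]. To our knowledge, it has not been determined how many searches the expected information gain requires.

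In this paper, that number is determined up to a constant factor in the worst case. We assume that the masses of located modes can be computed accurately, so that the difficulty lies in locating them (Definition 1). Let $q\ge 2p_{\min}$ be the sum of the two smallest basin probabilities.

- First, the smallest basin can be ignored. A new estimator has no bias from missed modes, even if one basin has probability zero. For $K=2$ it needs one random start.
- Second, for bounded variance, a total of $O(q^{-1}\varepsilon^{-2}\log(1/\beta))$ searches suffices. There is no factor $\log K$ or $\log(1/\varepsilon)$.
- Third, for $q\le1/3$ no algorithm using the operations of Section 5 has a smaller order of cost, already with three modes. In the hard models the third basin has probability at least $1/6$, so the second smallest basin cannot also be ignored.

Several ingredients come from earlier work. The multinomial description of random restarts is classical [9]. The data-generating parameter is used as an exact posterior sample in [13, 14]. We also use the exchangeability argument behind the Good–Turing estimator [15] and random truncation [16]. The closest discrete results estimate a total weight [10, 11], or an entropy from times of first appearance [12]. They draw repeatedly from the distribution of the weights. Here only one such draw is available per data set, and the other draws follow an unknown distribution that may be unrelated to the weights.

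Section 2 fixes the setting. Section 3 introduces the estimator, and Section 4 bounds its total cost. Section 5 proves the lower bound.

## 2 Expected information gain and mode searches

We fix a design and take $m$ observations with additive Gaussian noise. After whitening, their average is the sufficient statistic

$$y=g(\theta_t)+m^{-1/2}z,\qquad \theta_t\sim p(\theta),\quad z\sim\mathcal N(0,\mathrm{Id}),$$

where $\theta_t\in\mathbb R^d$ and $y\in\mathbb R^{d_m}$. The information density is $\iota=\log[p(y|\theta_t)/p(y)]$, and the expected information gain is $I=\mathbb E\,\iota$.

Given $y$, a *search* is a measurable map that sends a starting point to one of the modes $\hat\theta_1,\dots,\hat\theta_K$. The basin $\Omega_k$ is the set of points sent to $\hat\theta_k$. Random starts are independent draws from a distribution $\nu$. We put

$$p_k=\nu(\Omega_k),\qquad Z_k=\int_{\Omega_k}p(y|\theta)p(\theta)\,d\theta>0,\qquad w_k=\frac{Z_k}{p(y)},\qquad q(y)=\min_{j\ne k}(p_j+p_k),$$

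with $q(y)=1$ if $K=1$. Once a mode is located, an approximation $\tilde Z_k$ of its mass is computed. The choice in [1] is the *Laplace mass*

$$\tilde Z_k=p(y|\hat\theta_k)\,p(\hat\theta_k)\,(2\pi)^{d/2}|\Sigma_k|^{1/2},$$

where $\Sigma_k^{-1}$ is the Hessian of the negative log-posterior at $\hat\theta_k$.

Let $J$ be the index of the mode returned by a search started at $\theta_t$. Given $y$, the point $\theta_t$ follows the posterior, so $\Pr(J=k\mid y)=w_k$. With $H(w)=-\sum_k w_k\log w_k$, it follows that

$$\mathbb E[\iota\mid y]=\mathbb E\left[\log\frac{p(y|\theta_t)}{Z_J}\,\Big|\,y\right]-H(w). \tag{2}$$

The first term involves only the mode $J$. Random starts are needed only for the entropy.

**Definition 1.** A problem is *$(q,V,\delta,\eta)$-regular* if there is a set $\mathcal G$ of data, with $\Pr(y\notin\mathcal G)\le\eta$, such that:

- (R1) $K<\infty$ and $q(y)\ge q$ for all $y\in\mathcal G$;
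- (R2) $|\log(\tilde Z_k/Z_k)|\le\delta$ for all $y\in\mathcal G$ and all $k$;
- (R3) conditionally on $y\in\mathcal G$, the mean of $\iota$ is within $\delta$ of $I$, and its variance is at most $V$.

When $\mathcal G$ contains all data, (R3) only bounds the variance constant in Theorem 2 of [1]. Table 1 compares the costs.

| Method | Random starts per data set | Total searches |
|---|---|---|
| [1], with $\beta$ of order $\varepsilon$ in (1) | $O(p_{\min}^{-1}\log(K/\varepsilon))$ | $O(p_{\min}^{-1}\varepsilon^{-2}\log(K/\varepsilon))$ |
| Theorem 1, $K\le2$ | $1$ | $O(\varepsilon^{-2})$ |
| Theorem 2 | $O(q^{-1/4})$ on average | $O(q^{-1}\varepsilon^{-2})$ |
| Any algorithm of Theorem 3 | unrestricted | $\Omega(q^{-1}\varepsilon^{-2})$ |

*Table 1. Costs at fixed confidence, for bounded $V$ and small $\delta,\eta$. The last row also counts model evaluations and draws.*

## 3 Ordered mode search (OMS)

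An example shows why missed modes need not cause a bias. Take two modes of weight $1/2$, with basin probabilities $p_1$ and $1-p_1$. With probability at least $(1-p_1)^n$, only one mode is found in $n$ runs. The entropy of the fitted mixture weights is then $0$ rather than $\log2$.

Instead, make one random start. Report $2\log2$ if it returns the mode other than $J$, and $0$ otherwise. Since $J$ is a fair coin independent of the start, the mean is $\log2$ for every $p_1$.

To generalize this, define

$$\Phi(x)=(1+x)\log(1+x)-x\log x,\qquad \Phi(0)=0.$$

Let $S_1,S_2,\dots$ be the modes returned by successive random starts. Let $B_n$ be the sum of $\tilde Z_k$ over the distinct modes that occur among $S_1,\dots,S_n$ *before the first occurrence of $J$*. The OMS estimator is

$$X_n=\Phi(B_n/\tilde Z_J).$$

It increases from $X_0=0$ to a limit $X_\infty$. We write $D_n=X_\infty-X_n$. In Sections 3 and 4, $C$ and $c$ denote positive absolute constants.

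**Theorem 1.** *Fix $y$ with $K<\infty$ and $q(y)\ge q>0$. Assume that $|\log(\tilde Z_k/Z_k)|\le\delta\le1$ for all $k$. Then, conditionally on $y$:*

*(a) $|\mathbb E X_\infty-H(w)|\le2\delta$. If $K\le2$, then $X_1=X_\infty$.*

*(b) For all $n\ge0$,*

$$\mathbb E D_n^2\le C\,\frac{e^{-qn/8}}{\sqrt{q(n+1)}}. \tag{3}$$

*For $n\ge1/q$, we also have $\mathbb E D_n\le6e^{\delta-qn/2}$.*

*Proof.* We have $\Phi'(x)=\log(1+1/x)\le\min(x^{-1},x^{-1/2})\le x^{-3/4}$. Hence

$$x\Phi'(x)\le1,\qquad \Phi(x)\le2x^{1/2},\qquad \Phi(x)\le4x^{1/4}. \tag{4}$$

The derivative of $s\mapsto\Phi(e^s-1)$ is $(1+x)\log(1+1/x)$ at $x=e^s-1$. It decreases in $x$, because $\log(1+1/x)<1/x$. This function of $s$ is therefore concave and vanishes at zero, so it is subadditive:

$$\Phi\big((1+x)(1+t)-1\big)\le\Phi(x)+\Phi(t),\qquad x,t\ge0. \tag{5}$$

(a) Since $q>0$, at most one $p_k$ is zero. Number the modes in order of first occurrence, placing a mode that never occurs last. This order is almost surely well defined, and it is independent of $J$.

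Put $\bar w_k=w_1+\dots+w_k$. With exact masses, the mean of $X_\infty$ given the order is

$$\sum_k w_k\,\Phi\Big(\frac{\bar w_{k-1}}{w_k}\Big)=\sum_k\big[\bar w_k\log\bar w_k-\bar w_{k-1}\log\bar w_{k-1}-w_k\log w_k\big]=H(w).$$

The approximate masses change the argument of $\Phi$ by a factor between $e^{-2\delta}$ and $e^{2\delta}$. By (4), they change $X_\infty$ by at most $2\delta$. If $K\le2$, the first search returns either $J$ or the only other mode, so $B_n=B_1$ for all $n\ge1$.

(b) Let $A_n=\{S_1,\dots,S_n\}$, let $w(A)=\sum_{k\in A}w_k$, and set

$$T_n=\mathbf 1\{J\notin A_n\}\,\frac{1-w(A_n)-w_J}{w(A_n)+w_J}.$$

If $J\in A_n$, then $D_n=0$. Otherwise, apply (5) with $x=B_n/\tilde Z_J$ and

$$t=\frac{\sum_{k\notin A_n\cup\{J\}}\tilde Z_k}{B_n+\tilde Z_J}\le e^{2\delta}T_n .$$

In both cases,

$$D_n\le\Phi(e^{2\delta}T_n). \tag{6}$$

Fix $0\le r\le n$ and put

$$b_j=\mathbb E\left[\frac{w_j\mathbf 1\{j\notin A_r\}}{w(A_r)+w_j}\right]\le1.$$

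The last $n-r$ searches miss two given modes with probability at most $(1-q)^{n-r}$. Since $w(A_n)\ge w(A_r)$, we obtain

$$\mathbb E T_n=\sum_{j\ne k}w_k\,\mathbb E\left[\frac{w_j\mathbf 1\{j,k\notin A_n\}}{w(A_n)+w_j}\right]\le(1-q)^{n-r}\sum_jb_j.$$

Next,

$$\sum_jp_jb_j=\mathbb E\left[\mathbf 1\{S_{r+1}\text{ occurs once in }S_1,\dots,S_{r+1}\}\,\frac{w_{S_{r+1}}}{w(A_{r+1})}\right]\le\frac1{r+1}.$$

Indeed, the corresponding variables for the $r+1$ positions have equal means, and their sum is at most one. All the $p_j$ except possibly one are at least $q/2$. Therefore

$$\mathbb E T_n\le\Big(1+\frac{2}{q(r+1)}\Big)(1-q)^{n-r}.$$

Take $r=\lfloor n/2\rfloor$ and use $1+4/x\le(4/x)e^{x/4}$ at $x=q(n+1)$. This gives $\mathbb E T_n\le Ce^{-qn/4}/(q(n+1))$. By (4), (6) and Jensen's inequality, $\mathbb E D_n^2\le16e^\delta(\mathbb E T_n)^{1/2}$, which proves (3).

For $n\ge1/q$, take $r=\lceil1/q\rceil-1$. Then $\mathbb E T_n\le3e^{1-qn}$, and $\mathbb E D_n\le2e^\delta(\mathbb E T_n)^{1/2}\le6e^{\delta-qn/2}$. $\square$

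With exact masses and $\varepsilon\le1$, the bias is thus at most $\varepsilon$ once $n\ge(2/q)\log(6/\varepsilon)$. This replaces (1), and it involves neither $K$ nor $p_{\min}$.

## 4 Randomly truncated searches

The remaining logarithm is removed by making the number of searches random. Let $\tau\ge1$ be an independent random integer with $Q_n=\Pr(\tau\ge n)>0$. Define

$$Y=\sum_{n=1}^{\tau}\frac{X_n-X_{n-1}}{Q_n}.$$

**Algorithm 1** (one sample of $Y$).

1. Draw $\theta_t$, $y$ and $\tau$.
2. Search from $\theta_t$ to obtain $J$ and $\tilde Z_J$. Set $B=Y=0$.
3. For $n=1,\dots,\tau$, search from a new random start.
   - If the result is $J$, leave the loop.
   - If the result is a new mode $k$, add $[\Phi((B+\tilde Z_k)/\tilde Z_J)-\Phi(B/\tilde Z_J)]/Q_n$ to $Y$, and then add $\tilde Z_k$ to $B$.
4. Return $Y$.

**Theorem 2.** *Let $0<q,\varepsilon\le1$ and $0<\beta\le1/8$. Suppose that the problem is $(q,V,\delta,\eta)$-regular, with $\delta\le\varepsilon/8$ and $\eta\le c\,\varepsilon^2/(V+1/q)$. Given $q$ and $V$, one can estimate $I$ within $\varepsilon$, with probability at least $1-\beta$, using at most*

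$$C\Big(V+\frac1q\Big)\frac{\log(1/\beta)}{\varepsilon^2}$$

*searches, draws and mass computations.*

*Proof.* We first condition on $y\in\mathcal G$. The increments $\Delta_n=X_n-X_{n-1}$ are nonnegative, so $\mathbb EY=\mathbb EX_\infty$. Expanding the square, using $D_{n-1}=\Delta_n+D_n$ and summing by parts gives

$$\mathbb EY^2=\sum_{n\ge1}\frac{\mathbb E[\Delta_n^2+2\Delta_nD_n]}{Q_n}=\mathbb ED_0^2+\sum_{n\ge1}\Big(\frac1{Q_{n+1}}-\frac1{Q_n}\Big)\mathbb ED_n^2. \tag{7}$$

Choose $Q_n=n^{-3/4}e^{-q(n-1)/16}$. Then $\mathbb E\tau=\sum_nQ_n\le Cq^{-1/4}$, and (3) gives

$$\mathbb EY^2\le Cq^{-1/2}\Big[1+\sum_{n\ge1}\big(n^{-3/4}+qn^{1/4}\big)e^{-qn/16}\Big]\le Cq^{-3/4}.$$

Let $U=\log[p(y|\theta_t)/\tilde Z_J]$, which costs one search. It differs from $\iota-\log w_J$ by at most $\delta$. We have $\log^2x\le3\sqrt x$ for $x\ge1$, and $K\le2/q$. Hence

$$\mathbb E[\log^2w_J\mid y]\le3\sum_k\sqrt{w_k}\le3\sqrt{2/q},$$

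and the variance of $U$ is at most $C(V+1/q)$. By (2), (R3) and Theorem 1(a),

$$|\mathbb EU-\mathbb EY-I|\le4\delta\le\varepsilon/2.$$

Average $M_1=\lceil C(V+1/q)\varepsilon^{-2}\rceil$ independent copies of $U$. Subtract the average of $M_2=\lceil Cq^{-3/4}\varepsilon^{-2}\rceil$ independent copies of $Y$. Abort if the number of searches would exceed $12[M_1+M_2(1+\mathbb E\tau)]$, which is $O((V+1/q)\varepsilon^{-2})$. An aborted or undefined computation returns zero.

Each of the following failures has probability at most $1/12$:

- some data set lies outside $\mathcal G$, by the bound on $\eta$;
- the computation is aborted, by Markov's inequality;
- all data sets lie in $\mathcal G$ but the sampling error exceeds $\varepsilon/2$, by Chebyshev's inequality.

The result is therefore within $\varepsilon$ of $I$ with probability at least $3/4$. By Hoeffding's inequality, the median of $O(\log(1/\beta))$ independent repetitions has the required confidence. $\square$

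**Remark.** If $q$ is unknown, take $Q_n=1/(n\log^2(en))$. Then $\mathbb E\tau\le2$, and (3) and (7) give $\mathbb EY^2\le Cq^{-1}\log^2(e/q)$ on $\mathcal G$. An average of two random starts per data set thus removes the bias from missed modes, with no knowledge of the basins.

## 5 A matching lower bound with three modes

From now on the prior is uniform on $[0,1]^3$, and $\nu$ is the prior. A *descent search* returns a local maximum of the posterior density that is joined to the starting point by a continuous path along which the density does not decrease. The gradient flow is an example whenever it ends at a local maximum.

An algorithm may be randomized and adaptive. It knows $m$ and the family of candidate models, and each of the following operations costs one unit.

- (O1) Evaluate $g$ and all its derivatives at any chosen point.
- (O2) Draw a point from the prior and simulate a data set from it.
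- (O3) Run the search for any data set produced by (O2), from any point produced by (O2), and obtain the mode.

Other optimizers and samplers can be implemented through (O1). The algorithm of Theorem 2 with Laplace masses uses only these operations.

**Theorem 3.** *There is an absolute constant $V_0$ with the following property. Let $0<q\le1/3$, $0<\varepsilon\le1/16$, $0<\beta\le1/8$ and $\delta,\eta>0$. Then there are integers $m,d_m$ and a finite family of $C^\infty$ models $g:[0,1]^3\to\mathbb R^{d_m}$, each with a set $\mathcal G$ of data, such that the following holds whenever the search is a descent search for $y\in\mathcal G$.*

*(a) Every model is $(q,V_0,\delta,\eta)$-regular with Laplace masses. For $y\in\mathcal G$, the posterior has at most three local maxima. Every basin has probability at least $q/2$, and one has probability at least $1/6$.*

*(b) If an algorithm uses at most $W$ operations and estimates $I$ within $\varepsilon$ with probability at least $1-\beta$ on every model, then*

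$$W\ge10^{-4}\,\frac{\log(1/(4\beta))}{q\,\varepsilon^2}.$$

The proof occupies Sections 5.1–5.5. The models encode a table of switches with $L=\lfloor1/q\rfloor\ge3$ columns and $R=N^2$ rows, where $N$ is a large integer. Exactly $N$ switches are on, with at most two in any row. A data set selects a row, and a starting point selects a column. A search reveals the switch at their intersection, whereas $I$ depends on how often two switches in a row are on.

The parameters are chosen in this order: $N$, then the geometric constants, and finally $m$. Constants denoted by $c$ or $O(\cdot)$ may depend on earlier choices. They are uniform over the finitely many tables.

### 5.1 Landscapes with switches

Let $\mathcal X=[-7,7]^3$, with cylindrical coordinates $(r,\vartheta,x_3)$. Fix three smooth functions on $[0,\infty)$.

- The function $u$ equals $1-r^2$ on $[0,1/2]$, has $u'<0$ on $(0,1)$, and vanishes on $[1,\infty)$.
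- The function $\zeta$ is nondecreasing, vanishes on $[0,1/2]$, and equals $1$ on $[1,\infty)$.
- The function $h$ satisfies $h(r)\ge r^2$, with equality outside $(2,3)$. Its only positive critical points are a nondegenerate maximum $h(5/2)=50$ and a nondegenerate minimum at some $r_*\in(5/2,3)$.

Thus $h(r_*)<9$, and $\chi=(h-r^2)/100$ takes values in $[0,1/2]$. Put $\vartheta_l=2\pi l/L$ and $u_l=u\big(L\sqrt{(\vartheta-\vartheta_l)^2+x_3^2}\big)$, with angles taken modulo $2\pi$. For $\sigma\in\{0,1\}^L$, define

$$\varphi_\sigma=r^2+x_3^2+100\,\zeta(r)\Big[1-\sum_{l=1}^Lu_l\,\big(1-\sigma_l\chi(r)\big)\Big].$$

This function has $L$ disjoint valleys leading to the origin. Setting $\sigma_l=1$ places a dam in valley $l$. It changes $\varphi_\sigma$ only on the compact set

$$\mathcal D_l=\{2\le r\le3,\ (\vartheta-\vartheta_l)^2+x_3^2\le L^{-2}\}.$$

We have $x_3\partial_3\varphi_\sigma\ge2x_3^2$ everywhere, and $\partial_r\varphi_\sigma\ge2r$ outside the interiors of the dams. Inside a dam, the derivatives in $\vartheta$ and $x_3$ both vanish only on the axis of the valley, where $\varphi_\sigma=h(r)$. Consequently all critical points are nondegenerate. The local minima are the origin and the points $P_l=(r_*,\vartheta_l,0)$ with $\sigma_l=1$. Also, $x\cdot\nabla\varphi_\sigma>0$ on $\partial\mathcal X$.

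Each component of $\{\varphi_\sigma<40\}$ has its closure in the interior of $\mathcal X$, so it contains a local minimum. It contains only one, because $\varphi_\sigma\ge50$ on the boundary of $\{r>5/2,\ u_l>0\}$ when $\sigma_l=1$.

Choose small disjoint closed balls $E_l\subset\{r>3\}$ about the points $(4,\vartheta_l,0)$, on which $\varphi_\sigma<20$. Following the axis inward shows that $E_l$ lies in the component of $P_l$ if $\sigma_l=1$, and in that of the origin otherwise.

Choose *switches* $s_{il}$, $1\le i\le R$, in the interior of $E_l$. Choose also a set $\mathcal A$ of $N$ *addresses* in the interior of $\mathcal X$. We require that no four points among the switches, the addresses and the origin are coplanar. Let $\mathcal B_{il}\subset E_l$ be disjoint closed balls about the switches.

For each row $i$, there is a diffeomorphism $\Lambda_i$ of $\mathcal X$ with

$$\Lambda_i(P_l)=s_{il},\qquad \Lambda_i(\mathcal D_l)\subset\operatorname{int}\mathcal B_{il}\qquad(1\le l\le L),$$

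which is the identity near $\partial\mathcal X$, near the origin, and near all $\mathcal B_{jl}$ with $j\ne i$.

To construct it, recall that the compactly supported diffeomorphisms of a connected manifold of dimension at least two act transitively on $L$-tuples of distinct points [17]. Apply this to the interior of $\mathcal X$ with the origin and those balls removed, sending $P_l$ to $s_{il}$. Then precompose with maps that shrink each $\mathcal D_l$ sufficiently close to $P_l$. These are flows of cut-off linear vector fields, since $\mathcal D_l$ is convex in the cylindrical coordinates.

From here on, $\sigma=(\sigma_{il})$ is a table with rows $\sigma_i$. Set $f_i=\varphi_{\sigma_i}\circ\Lambda_i^{-1}$. We have obtained the following properties.

- (F1) The local minima of $f_j$ are the origin and the on-switches of row $j$.
- (F2) For $i\ne j$, we have $f_j<20$ and $\nabla f_j\ne0$ on $\mathcal B_{il}$.
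- (F3) The balls $\mathcal B_{il}$, $i\ne j$, lie in one component $\mathcal W_{jl}$ of $\{f_j<40\}$. Its only local minimum is $s_{jl}$ if that switch is on, and the origin otherwise.
- (F4) Near a point of $\mathcal B_{il}$, the vector $(f_1,\dots,f_R)$ depends on the table only through $\sigma_{il}$. Near a point outside these balls, it does not depend on the table.

### 5.2 Realization by one forward model

Choose $C_1$ such that $C_1-f_i\ge1$ for all rows and tables. Choose $C_2$ such that

$$f_0=\Big[C_2-\sum_{i=1}^R(C_1-f_i)^2\Big]^{1/2}$$

is always positive. For a small $\lambda>0$, put

$$g^0=\lambda\,(C_1-f_1,\dots,C_1-f_R,\ f_0,\ 0,0,0)\in\mathbb R^{R+4}.$$

The norm of $g^0$ is constant. For the coordinate vectors $e_1,\dots,e_R$, we therefore have $|g^0-e_j|^2=c_0+2\lambda f_j$, with a constant $c_0$.

We modify $g^0$ so that the on-switches of row $i$ are mapped exactly to $e_i$. Let $b(v)$ be a smooth cut-off on $\mathbb R^3$, equal to $1$ for $|v|\le1/4$ and to $0$ for $|v|\ge1/2$. Near an on-switch $s=s_{il}$, write $v=(x-s)/\rho$ with a small $\rho>0$. On the ball $\mathcal C_s=\{|v|\le1\}\subset\operatorname{int}\mathcal B_{il}$, set

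$$g_\sigma=(1-b(v))\,g^0+\lambda b(v)\,(0,v)+u(|v|)\,e_i,$$

where $(0,v)$ has $v$ in the last three coordinates. Outside these balls, set $g_\sigma=g^0$. The map $g_\sigma$ is smooth and inherits (F4). For $|v|\le1/4$ it equals

$$\Gamma_i(v)=(1-|v|^2)e_i+\lambda(0,v).$$

**Lemma 1.** *Choose $\lambda$, then $\rho$, then $r_0$ sufficiently small. Let $|y-e_j|\le r_0$ and $F_y=|g_\sigma-y|^2$.*

*(i) The function $F_y$ has one nondegenerate local minimum near each local minimum of $f_j$, and no others.*

*(ii) Let $s$ be an on-switch in column $l$. A path that starts in $\mathcal C_s$, and along which $F_y$ does not increase, stays in $\mathcal W_{jl}$.*

*Proof.* Write $F_j=F_{e_j}$. Outside the balls $\mathcal C_s$ it equals $c_0+2\lambda f_j$. We examine its critical points in $\mathcal C_s$, $s=s_{il}$, taking derivatives with respect to $v$.

Suppose first that $|v|\le1/2$. There $g_\sigma=(1-|v|^2)e_i+O(\lambda)$ in $C^2$, uniformly in $\rho\le1$.

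- If $j\ne i$, then $F_j=1+(1-|v|^2)^2+O(\lambda)$. Its second derivative in a unit direction orthogonal to $v$ is at most $-3+O(\lambda)<0$.
- If $j=i$, then $F_i=|v|^4+\lambda^2|v|^2$ for $|v|\le1/4$. For $1/4\le|v|\le1/2$, its radial derivative is $4|v|^3+O(\lambda)>0$.

Fix $\lambda$ accordingly, and so small that the $i$-th coordinate $g^0_i$ lies in $[\lambda,1/4)$ for all $i\le R$. For $1/2\le|v|\le1$,

$$F_j=c_0+2\lambda f_j+2u\,(g_i^0-\mathbf 1\{i=j\})+u^2.$$

If $j=i$, the radial derivative is $2\lambda(1-u)\,\partial_{|v|}f_i+2u'(u+g_i^0-1)$. The second term is nonnegative. The first is positive for small $\rho$, since $s$ is a nondegenerate minimum of $f_i$.

If $j\ne i$, then

$$\nabla F_j=2\lambda\nabla f_j-2\lambda u\nabla f_i+2(u+g_i^0)\,u'\,v/|v|.$$

Here $|\nabla f_j|\ge c\rho$ by (F2), while $|\nabla f_i|=O(\rho^2)$. At a critical point we must therefore have $|u'|\ge c'\rho$. The second derivative orthogonal to $v$ is then

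$$O(\rho^2)+2(u+g_i^0)\,u'/|v|\le O(\rho^2)-2\lambda c'\rho<0.$$

Thus the minima in (F1) are nondegenerate minima of $F_j$. At every other critical point the Hessian has a negative eigenvalue, and $x\cdot\nabla_x F_j>0$ on $\partial\mathcal X$. By compactness, these properties persist under small $C^2$ perturbations. This proves (i).

For small $\rho$, we have $f_j<20$ on all the balls $\mathcal C_s$, and $\mathcal C_s\subset\mathcal W_{jl}$ when $s$ is in column $l$. Hence $F_j<c_0+40\lambda$ on $\partial\mathcal C_s$, whereas $F_j=c_0+80\lambda$ on $\partial\mathcal W_{jl}$. Take $r_0$ such that $|F_y-F_j|<20\lambda$. A path that leaves $\mathcal W_{jl}$ must first cross $\partial\mathcal C_s$, and so must raise $F_y$. This proves (ii). $\square$

The proof also shows that descent searches exist for these data. Outside small balls about the minima on which $F_y$ is convex, one can lower $F_y$ monotonically by a fixed amount along a segment.

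### 5.3 Hiding the table

A *configuration* $\omega$ is an injection from $\mathcal A$ to the switches, with at most two values in each row. Its image is the set of on-switches.

For an address $a$ and a switch $s$, consider a thin closed neighborhood of the segment $[a,s]$, called a *tube*. By general position, the tubes can be chosen so that two of them meet only if their segments share an endpoint. They can also be chosen to avoid $\partial\mathcal X$ and a ball about the origin that is disjoint from all $\mathcal B_{il}$. We decrease $r_0$ so that the minimum near the origin in Lemma 1 stays in that ball.

Let $\psi_{as}$ be the time-one flow of a smooth vector field that is supported in the tube and equals $s-a$ near the segment. Then $\psi_{as}(a+\xi)=s+\xi$ for small $\xi$. The maps $\psi_{a\,\omega(a)}$, $a\in\mathcal A$, have disjoint supports. Let $\psi_\omega$ be their composition, and put

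$$G_\omega=g_\sigma\circ\psi_\omega.$$

Let $\mathcal J(v)=\det(D\Gamma_i^\top D\Gamma_i)^{1/2}$, which does not depend on $i$. Choose $\rho_1\le1/8$ so small that, for $|v|\le2\rho_1$:

- $\psi_{as}(a+\rho v)=s+\rho v$ for all $a$ and $s$;
- $|\Gamma_i(v)-e_i|\le r_0/2$;
- $\mathcal J$ varies by a factor of at most two.

In particular, $G_\omega(a+\rho v)=\Gamma_i(v)$ for such $v$ when $\omega(a)$ is in row $i$. Let $\kappa$ be a fixed smooth, compactly supported probability density, rescaled to have support in $\{|v|\le\rho_1\}$.

Define a distribution $\mu$ on $\mathcal X$ as follows. With probability $1-1/m$, draw $x=a+\rho v$ with $a$ uniform in $\mathcal A$ and $v\sim\kappa$. Otherwise draw $x$ uniformly from $\mathcal X$. The density of $\mu$ is smooth, positive and independent of $\omega$.

Inverting its successive conditional distribution functions [18] gives a smooth diffeomorphism $\Psi:[0,1]^3\to\mathcal X$ that carries the uniform distribution to $\mu$. The model associated with $\omega$ is

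$$g=G_\omega\circ\Psi,\qquad d_m=R+4.$$

Since the prior is uniform, its modes are the local minima of $|g-y|^2$. Local minima, descent paths, basin probabilities, masses and $\iota$ can all be computed in the variable $x$, with prior $\mu$. So can the Laplace masses, using the Hessian of $\frac m2|G_\omega-y|^2$ and the density of $\mu$, because a Hessian at a critical point transforms as a quadratic form.

Our family consists of the *balanced* configurations, in which every column has at least $2N/(3L)$ on-switches.

### 5.4 Regularity and the value of the information gain

Call a draw *typical* if it comes from the first component of $\mu$, with $\kappa(v)\ge m^{-1/4}$ and $|z|\le\log m$. A draw is atypical with probability $O(m^{-1/4})$. Let $\mathcal G$ be the set of data that typical draws can produce.

For large $m$, Lemma 1 applies to every $y=\Gamma_j(v)+z/\sqrt m$ in $\mathcal G$. One mode lies near the origin, and its location depends on $y$ alone. The others are the points $a+\rho\hat v$, for the one or two addresses $a$ assigned to row $j$. Here $\hat v$ minimizes $|\Gamma_j(\cdot)-y|$, and $|\hat v-v|\le2\log m/(\lambda\sqrt m)$.

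Lemma 1(ii) and (F3) determine the outcome of every descent search for such data:

> **(S)** Suppose that the start is $a'+\rho v'$, with $|v'|\le\rho_1$ and $\omega(a')$ in column $l$. The search returns $\omega^{-1}(s_{jl})+\rho\hat v$ if $s_{jl}$ is on, and the mode near the origin otherwise.

For a balanced configuration and $m\ge4$, each column is selected with probability at least $1/(2L)\ge q/2$. The mode near the origin receives at least $L-2$ columns, so its basin has probability at least $1/6$. This proves (R1) and the claims about the modes and basins.

We next verify (R2). On the basin of a mode $\hat x$, the misfit $|G_\omega-y|^2$ exceeds its value at $\hat x$ by at least $c|x-\hat x|^2$. This holds on a fixed ball about $\hat x$ by nondegeneracy. It extends to the rest of the basin, because a descent path to $\hat x$ must cross the boundary of that ball. For the same reason, the basin contains a fixed smaller ball.

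On $\{|x-\hat x|\le m^{-1/3}\}$, the Hessian of the misfit and the density of $\mu$ are constant up to a factor $1+o(1)$. Near an address this uses $\kappa(v)\ge m^{-1/4}$ and the smoothness of $\kappa$. On the rest of the basin, the likelihood is smaller than at $\hat x$ by a factor $e^{-cm^{1/3}}$, while the density lies between $c/m$ and a constant. Gaussian integration gives $Z_k=(1+o(1))\tilde Z_k$, uniformly on $\mathcal G$.

Now take a typical draw whose row has $k\in\{1,2\}$ on-switches. The mode near the origin has misfit bounded away from zero, so its mass is exponentially small. Each other mode has mass

$$(1+o(1))\,p(y|\hat x)\,\frac{\kappa(v)}{N\mathcal J(v)}\Big(\frac{2\pi}m\Big)^{3/2}.$$

Let $\Pi$ be the orthogonal projection onto the range of $D\Gamma_j(v)$. Linearizing $\Gamma_j$ gives $m|\Gamma_j(\hat v)-y|^2=|z|^2-|\Pi z|^2+o(1)$. Hence, uniformly over typical draws,

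$$\iota=\frac32\log\frac m{2\pi}+\log N-\frac{|\Pi z|^2}2+\log\frac{\mathcal J(v)}{\kappa(v)}-\log k+o(1). \tag{8}$$

To control atypical draws, note that $\mathbb Ee^{-\iota}=1$ and, since $g$ is bounded,

$$\mathbb Ee^{\iota}\le\int\sup_\theta p(y|\theta)\,dy=O(m^{d_m/2}).$$

Thus $\mathbb E\iota^4=O(\log^4m)$. The explicit terms in (8) obey the same bound for $v\sim\kappa$ and Gaussian $z$. By the Cauchy–Schwarz inequality, atypical draws change the mean and the variance by $o(1)$, with or without conditioning on $\mathcal G$.

In (8), $|\Pi z|^2$ has the $\chi^2$ distribution with three degrees of freedom. The variance of $\log\kappa(v)$ is unchanged by rescaling, and $\log\mathcal J$ and $\log k$ vary by at most $\log2$. This proves (R3) with an absolute $V_0$, and completes part (a).

Let $\alpha$ be the fraction of addresses whose row has two on-switches. Averaging (8) also gives

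$$I=c_m-\alpha\log2+o(1)\qquad(m\to\infty), \tag{9}$$

where $c_m$ does not depend on $\omega$.

### 5.5 Counting the operations

A *lookup* returns $\omega(a)$ for a chosen address, or returns $\omega^{-1}(s)$ or "off" for a chosen switch. As long as all draws are typical, each operation can be simulated with at most three lookups.

- For (O1) at $x=\Psi(\theta)$, the tubes containing $x$ pairwise share an endpoint. They are edges of a bipartite graph, so they all share one endpoint. One lookup there determines $\psi_\omega$ near $x$. By (F4), one more determines $g_\sigma$ near $\psi_\omega(x)$.
- Operation (O2) needs independent randomness and one evaluation.
- For (O3), two lookups give the row of the data and the column of the start. By (S), a third gives the result.

Choose a rational $\gamma\in(3\varepsilon,4\varepsilon]$, and put $\alpha_0=1/4$ and $\alpha_1=1/4+\gamma\le1/2$. Take $N$ such that $N\alpha_0/2$ and $N\alpha_1/2$ are integers. For $\alpha\in\{\alpha_0,\alpha_1\}$, generate $\omega$ as follows.

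1. Choose uniformly $N\alpha/2$ rows to have two on-switches, and $N(1-\alpha)$ other rows to have one.
2. Choose the columns in each of these rows uniformly and independently.
3. Assign the addresses to the on-switches by a uniform bijection.

Each column count is a sum of independent indicators and has mean $N/L$. Hence $\omega$ is balanced with probability tending to one as $N\to\infty$.

Suppose that (b) fails. Let $W_0$ be the largest integer strictly below the bound in (b), and put $n=3W_0$. Since $\gamma\log2>2\varepsilon$, equation (9) turns the algorithm into a test between $\alpha_0$ and $\alpha_1$ that uses at most $n$ lookups. Each of its error probabilities is at most $\beta+o(1)$. The $o(1)$ is made arbitrarily small, uniformly over algorithms, by taking first $N$ and then $m$ large.

We may omit lookups whose answers are already known. Call a row *touched* once it has appeared in a question or an answer. Compare the lookups with the following ideal experiment.

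- A new address is placed in a uniform untouched row and a uniform column. With probability $\alpha$, that row secretly receives a second on-switch, uniformly among the other $\ell=L-1$ columns.
- A row first touched by a switch lookup has all its switches off.
- A lookup that hits a second on-switch returns a uniform unseen address.

To couple the two experiments, expose the entire pattern of a row when it is first touched. In the real experiment, a new address is then uniform among the on-switches whose addresses are not yet known. It falls in a touched row with probability at most $2n/(N-n)$. Otherwise its row is uniform among the untouched rows, and has two on-switches with probability $\alpha+O(n/N)$. A row first touched by a switch lookup is occupied with probability at most $N/(N^2-n)$. All other conditional distributions agree. The transcripts therefore differ by $O(n^2/N)$ in total variation.

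In the ideal experiment, the conditional distribution of an answer depends on $\alpha$ only for a switch lookup in a row with exactly one known address. Suppose that $t\le\ell-1$ switches of that row are known to be off. The lookup then finds an on-switch with probability

$$\pi_\alpha=\frac{\alpha/\ell}{1-\alpha t/\ell}=\frac{\alpha}{\ell-\alpha t}.$$

For $\alpha\le1/2$, we have $\partial_\alpha\pi_\alpha=\ell/(\ell-\alpha t)^2\le4/\ell$. Also, $1/(4\ell)\le\pi_{\alpha_0}\le1/6$. The Kullback–Leibler divergence contributed by one lookup is thus at most

$$\frac{(\pi_{\alpha_1}-\pi_{\alpha_0})^2}{\pi_{\alpha_0}(1-\pi_{\alpha_0})}\le\frac{80\gamma^2}{\ell}.$$

Since $\ell\ge1/(2q)$, the chain rule bounds the divergence between the two ideal transcripts by

$$D_{KL}\le\frac{80n\gamma^2}{\ell}\le7680\,q\varepsilon^2W_0\le0.77\log\frac1{4\beta}.$$

The Bretagnolle–Huber inequality [19, Lemma 2.6] states that the two error probabilities of any test sum to at least $\frac12e^{-D_{KL}}$. Here this is at least $\frac12(4\beta)^{0.77}$, which exceeds $2\beta$ by a fixed positive amount. For $N$ and then $m$ sufficiently large, this is a contradiction. Theorem 3 is proved. $\square$

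## 6 Conclusion

Estimating the expected information gain does not require capturing all the posterior modes. For regular problems with bounded variance and small $\delta$ and $\eta$, the worst-case cost in the range of Theorem 3 is

$$\Theta\big(q^{-1}\varepsilon^{-2}\log(1/\beta)\big),$$

where $q$ is the combined probability of the two smallest basins. The cost that follows from (1) can therefore be improved by replacing $p_{\min}$ with $q$ and dropping the factor $\log(K/\varepsilon)$, and no further. With two modes the cost is independent of the basins, while three modes already produce the worst case.

The results have two limitations. The upper bound assumes accurate local masses and does not address the error of the Laplace approximation itself. The hard models use a data dimension and a number of observations that grow with the required accuracy, so smaller costs may be possible when these are restricted together with the derivatives of the model.
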